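# The AdaGrad Preconditioner of Sparse-Low-Rank Gradients: A Threshold at Sparsity Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that every gradient is an $s$-sparse vector plus a vector from a fixed $r$-dimensional subspace. Is the full-matrix AdaGrad preconditioner then close to a sparse matrix plus a low-rank matrix? We answer this for every $s$, measuring closeness by the relative condition number $K$. Let $\kappa$ bound the regularized second-moment matrix.

For $s=1$, the best worst-case $K$ for a diagonal-plus-rank-$k$ matrix is exactly Zolotarev's approximation ratio of degree $\lfloor k/2r\rfloor$. Constant $K$ therefore takes rank $\Theta(r\log\kappa)$. For $s=2$, the same rank and $O(1)$ nonzeros per coordinate suffice. For $s\ge3$ the decomposition fails even when $r=0$: the optimal number of parameters per coordinate is $s^{\Theta(\sqrt\kappa/K^2)}$, for $K\ge32$ and large $\kappa$.

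We also prove regret bounds. For $s=1$, one diagonal-plus-low-rank learner attains the full-matrix AdaGrad bound within a factor $1+\epsilon$. For $s=4$, every deterministic FTRL method with monotone sparse-plus-low-rank preconditioners of nearly linear size misses that bound by a polynomial factor in the dimension.

## 1 Introduction

Full-matrix AdaGrad adapts to correlations between coordinates by preconditioning with

$$F_t=A_t^{1/2},\qquad A_t=I+\sum_{\tau\le t}g_\tau g_\tau^\top$$

(Duchi et al., 2011; McMahan & Streeter, 2010). In dimension $d$ this matrix has $d^2$ entries, so practical methods replace it by a diagonal matrix, a low-rank sketch, or a combination.

The paper *Adaptive Online Convex Optimization via Sparse-Low-Rank Gradient Decomposition*, cited below as [SLR], proposes a model in which a combination looks natural. Each gradient splits as $g_t=S_t+L_t$, with $S_t$ sparse and $L_t$ in a fixed subspace. Its algorithm, SLR-FTRL, builds one preconditioner from each part and mixes the two learners. The construction of a joint preconditioner is left open there.

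This suggests a more basic question: **does the decomposition of the gradients survive the matrix square root?** Before the root is taken, it does. The matrix $A_t$ differs from $I+\sum_\tau S_\tau S_\tau^\top$ by rank at most $2r$, and the latter has a spectral sparsifier with $O(s^2d)$ nonzeros. We show that after the root is taken, the answer changes abruptly between $s=2$ and $s=3$.

**Table 1.** Worst-case cost of approximating $A^{1/2}$ within a fixed factor $K\ge32$, where $I\preceq A\preceq\kappa I$ and $\kappa$ is large.

| Sparsity | Sufficient | Necessary |
|---|---|---|
| $s=1$ | diagonal plus rank $O(r\log\kappa)$ | exactly the same rank, for a diagonal base |
| $s=2$ | $O(d)$ nonzeros plus rank $O(r\log\kappa)$ | rank $d/2$, for a diagonal base |
| $s\ge3$ | $d\,s^{O(\sqrt\kappa)}$ nonzeros plus rank $O(rs\sqrt\kappa)$ | $d\,s^{\Omega(\sqrt\kappa)}$ parameters, even for $r=0$ |

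The lower bounds in Table 1 allow the approximation to be chosen in hindsight with unlimited computation. They concern the preconditioner itself. A poor approximation can still have good regret, so we prove the regret lower bound separately.

Our contributions are as follows.

- **An exact law at sparsity one.** We determine the optimal approximation factor for every $r$, $k$ and $\kappa$ (Theorem 1). Rank helps only in multiples of $2r$. The rank-$r$ preconditioner implicit in SLR-FTRL is, in the worst case, no closer to $F_t$ than the identity.
- **A threshold at sparsity three.** The decomposition persists at $s=2$ (Theorem 2). For $s\ge3$ we prove upper and lower bounds that match up to constants in the exponent (Theorem 3). In particular, there is a matrix with $O(d)$ nonzeros and condition number $O(\log^2d)$ such that every constant-factor sparsifier of its square root has $d^2/\mathrm{polylog}(d)$ nonzeros.
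- **Regret bounds.** A joint preconditioner matches full-matrix AdaGrad at $s=1$ (Theorem 4). At $s=4$, no deterministic monotone choice of small sparse-plus-low-rank preconditioners does so (Theorem 5).

## 2 Related Work

Three lines of work bear on the question.

### 2.1 Structured Preconditioners in Online Learning

Sketching methods use a multiple of the identity plus a low-rank term, and their regret depends on the discarded spectrum (Feinberg et al., 2023; Yang et al., 2026). A sparse gradient component can make that spectrum large. The bound of [SLR] contains cross-contamination terms, such as $\sum_t\|S_t\|^2$, which can be linear in the horizon. Theorem 4 has neither kind of term. Theorem 5 applies to every choice of sparsity pattern and low-rank factor within monotone FTRL.

### 2.2 Low-Rank Updates of Matrix Functions

A rational function of degree $m$ multiplies the rank of a perturbation by at most $m$ (Bernstein & Van Loan, 2000). Beckermann et al. (2021) and Shumeli et al. (2022) use rational approximation to obtain low-rank updates of square roots. The upper half of Theorem 1 is this known mechanism.

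The new part is the exactly matching lower bound, which holds even when the diagonal is chosen freely. The closest exact result we know is that of Moussa (2020), on entrywise relative approximation of the Cauchy kernel.

### 2.3 Sparsification and Rigidity

Batson et al. (2012) sparsify sums of outer products, and Cheng et al. (2015) sparsify polynomials of graph matrices. Boman et al. (2005) characterize sums of 2-sparse outer products, and Lemma 3(b) follows from their characterization. Theorem 2 is a short consequence of such ideas.

Kyng & Zhang (2017) show that linear systems slightly beyond Laplacians are as hard as general ones. Braverman et al. (2021) prove lower bounds for additive sparsification using Hadamard matrices. We know of no earlier lower bound for relative sparse-plus-low-rank approximation of square roots of sparse matrices.

Our lower bounds borrow three tools:

- the Feynman–Kitaev clock construction (Kitaev et al., 2002);
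- spectral and random-submatrix arguments for rigidity (Lokam, 2001; Kashin & Razborov, 1998);
- the $\ell_1$ inequality for expanders (Berinde et al., 2008).

## 3 Preliminaries and Problem Setup

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{S_p}$ for the Schatten norms, and $\|u\|_H^2=u^\top Hu$. The matrix $|M|$ is the entrywise absolute value of $M$. Logarithms written $\log$ are binary. The letters $c,C$ denote positive absolute constants.

For $H,F\succ0$, the **distortion** $\operatorname{dist}(H,F)$ is the least $K$ such that $F\preceq\lambda H\preceq KF$ for some $\lambda>0$.

A $d\times d$ matrix $H$ is **$(q,k)$-structured**, for $q\ge1$, if $H=E+R$ with $E,R$ symmetric, $E$ having at most $qd$ nonzeros, and $\operatorname{rank}R\le k$. Neither part need be semidefinite. The **size** of $H$ is the least possible $q+k$.

A matrix has **width two** if it is a finite sum of terms $vv^\top$ with $\|v\|_0\le2$.

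### 3.2 Online Convex Optimization Protocol

In round $t$ the learner plays $w_t\in\mathbb R^d$ and receives a subgradient $g_t$ of a convex loss $f_t$ at $w_t$. Its regret is $\mathrm{Regret}_T(u)=\sum_{t\le T}(f_t(w_t)-f_t(u))$. Put $\Sigma_t=\sum_{\tau\le t}g_\tau$.

**Monotone FTRL** plays $w_{t+1}=-H_t^{-1}\Sigma_t$, where $0\prec H_0\preceq H_1\preceq\cdots$ and $H_t$ may depend on $g_1,\dots,g_t$. We use two standard inequalities (Duchi et al., 2011):

$$\mathrm{Regret}_T(u)\le\tfrac12\|u\|_{H_T}^2+\tfrac12\sum_t\|g_t\|_{H_{t-1}^{-1}}^2,\qquad \sum_t\|g_t\|_{F_t^{-1}}^2\le2\operatorname{tr}(F_T-I).\tag{1}$$

If $\|g_t\|\le1$, then $A_t\preceq2A_{t-1}$, so $F_{t-1}^{-1}\preceq\sqrt2F_t^{-1}$. Full-matrix AdaGrad, which takes $H_t=F_t$, therefore has regret at most

$$\mathrm{Ada}_T(u):=\tfrac12\|u\|_{F_T}^2+\sqrt2\operatorname{tr}(F_T-I).\tag{2}$$

### 3.3 Assumptions

We use the noiseless model of [SLR], with the gradient bound and the regularization set to one.

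**Assumption 1 (Bounded Gradients).** $\|g_t\|\le1$ for all $t$.

**Assumption 2 (Sparse-Low-Rank Gradients).** $g_t=S_t+L_t$, where $\|S_t\|_0\le s$ and all $L_t$ lie in one subspace $\mathcal U$ of dimension at most $r$.

For $\kappa>1$, let $\mathcal A(s,r,\kappa)$ be the set of matrices $A=A_T\preceq\kappa I$ generated in this way, over all $d$ and $T$. One may always take $\kappa=T+1$. Assumption 1 does not restrict this class, since $g$ can be replaced by $n$ copies of $g/\sqrt n$. Throughout,

$$F=A^{1/2},\qquad B=I+\sum_tS_tS_t^\top.$$

### 3.4 Two Classical Results

Let $\mathbf K$ be the complete elliptic integral of the first kind, and put $\mu(x)=\frac\pi2\mathbf K(\sqrt{1-x^2})/\mathbf K(x)$. This function decreases on $(0,1)$, and $\mu(x)=\ln(4/x)+o(1)$ as $x\to0$.

**Fact 1** (Zolotarev; see Akhiezer, 1990, Ch. 9, and Nakatsukasa & Freund, 2016). *For $\kappa>1$ and an integer $m\ge0$, define $Z=Z_m(\kappa)>1$ by*

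$$\mu(1/Z)=\frac{\mu(\kappa^{-1/2})}{2m+1}.$$

*There is a function $\rho(x)=\rho_\infty\prod_{j=1}^m\frac{x+a_j}{x+b_j}$, with $\rho_\infty>0$ and $0<a_1<b_1<\dots<a_m<b_m$, such that*

$$\sqrt x\le\rho(x)\le Z\sqrt x\quad\text{on }[1,\kappa].$$

*There are points $1=x_0<\dots<x_{2m+1}=\kappa$ at which the upper bound is attained for even indices and the lower bound for odd indices. For $\epsilon\in(0,1]$, some $m=O(\log(2\kappa)\log(2/\epsilon))$ gives $Z\le1+\epsilon$.*

Since the zeros and poles interlace, there are $\gamma_j>0$ with

$$\rho(x)=\rho_\infty-\sum_j\frac{\gamma_j}{x+b_j}=\rho(0)+\sum_j\frac{\gamma_j}{b_j}\,\frac{x}{x+b_j}.\tag{3}$$

In particular, $\rho$ is operator monotone on $[0,\infty)$.

**Fact 2** (Batson et al., 2012). *If $M=\sum_iv_iv_i^\top$ in $\mathbb R^d$ and $\epsilon\in(0,1]$, there are weights $\lambda_i\ge0$, of which $O(d/\epsilon^2)$ are nonzero, with $M\preceq\sum_i\lambda_iv_iv_i^\top\preceq(1+\epsilon)M$.*

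## 4 Algorithm: Rational FTRL

> **Algorithm 1.** Input: horizon $T$ and degree $m$.
>
> 1. Take $\rho$ and $Z$ from Fact 1 with $\kappa=T+1$. Set $w_1=0$.
> 2. In round $t$, play $w_t$, observe $g_t$, and update $A_t$ and $\Sigma_t$.
> 3. Set $H_t=Z^{-1/2}\rho(A_t)$ and $w_{t+1}=-H_t^{-1}\Sigma_t$.

### 4.1 Key Design Principle: Keep the Cross Terms

The algorithm applies $\rho$ to the whole matrix $A_t$, including the terms $S_\tau L_\tau^\top$. By (3), this uses only $m$ resolvents, and each resolvent preserves the rank of a perturbation.

### 4.2 Computational Complexity

Let $s=1$ and $r,m\ge1$. Suppose that an orthonormal basis $U$ of $\mathcal U$ and the splits $g_t=S_t+Uy_t$ are supplied. Then

$$A_t=B_t+W_t\begin{pmatrix}\sum_\tau y_\tau y_\tau^\top&I\\I&0\end{pmatrix}W_t^\top,\qquad W_t=\Big[U,\ \sum_\tau S_\tau y_\tau^\top\Big].$$

A round changes one entry of the diagonal matrix $B_t$ and one row of $W_t$. Each matrix $W_t^\top(B_t+a_jI)^{-1}W_t$ can thus be updated in $O(r^2)$ operations. Partial fractions for $1/\rho$ and the Woodbury identity give $w_{t+1}$ in $O(m(dr+r^3))$ operations, with $O(dr+mr^2)$ memory.

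## 5 Theoretical Analysis

We give the lemmas first, then the approximation theorems, the regret bounds and the corollaries. The proofs are in Appendix A.

### 5.1 Supporting Lemmas

**Lemma 1 (Low-Rank Transfer).** *Under Assumption 2, $\operatorname{rank}(\rho(A)-\rho(B))\le2rm$. Likewise $\operatorname{rank}(p(A)-p(B))\le2rn$ for every polynomial $p$ of degree at most $n$.*

*Conversely, suppose that $I\preceq A\preceq\kappa I$, and that $A$ agrees as a quadratic form with a diagonal matrix $B\succeq I$ on a subspace of codimension at most $r$. Then $A\in\mathcal A(1,r,\kappa)$.*

**Lemma 2 (Extremal Rank-One Update).** *There are a diagonal matrix $X$ of order $m+1$ and a vector $v$ such that $Y=X+vv^\top$ satisfies*

$$I\preceq X\preceq Y\preceq\kappa I,\qquad Y^{1/2}\succeq Z_m(\kappa)\,X^{1/2}.$$

**Lemma 3 (Width Two).** *(a) If $B$ has width two, so does $\rho(B)$. (b) If $M$ is symmetric and $\||M|\|\le\nu$, then $M+\nu I$ has width two.*

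**Lemma 4 (Long-Range Entries).** *Let $K\ge1$, and let $n\ge1$ and $\ell\ge1600K^2n$ be integers. Let $\Lambda$ be the $\ell\times\ell$ tridiagonal matrix with diagonal $2$ and off-diagonal $-1$. Put $\omega=\pi/(\ell+1)$ and $f=(\omega^2I+\Lambda)^{1/2}$. If $f\preceq h\preceq Kf$, then*

$$\sum_{|a-a'|\ge n}h_{aa'}^2>\omega^2.$$

**Lemma 5 (Correlation with a Flat Matrix).** *Let $\Phi$ be an $N\times N$ orthogonal matrix with entries bounded by $\eta$ in absolute value. Let $M=E+R$, where $E$ has at most $qN$ nonzeros, $q\ge1$, and $\operatorname{rank}R\le k$. If $\|M\|\le1$ and $|\langle\Phi,M\rangle|\ge\gamma N>0$, then*

$$q(k+1)\ge\frac{\gamma^8}{64\eta^2}.$$

*If also $\|E\|\le\lambda$ with $\lambda\ge1$, then $q+k\ge\gamma^2/(4\lambda^2\eta^2)$.*

**Lemma 6 (A Hard Design Matrix).** *Let $\Delta\ge1$ be an integer, and put $N=10^6\Delta^4$, $M=\Delta N$ and $d=M+N$. There is a matrix $Y\in\{0,1\}^{M\times N}$ with three ones per row such that $\Psi=[I_M,\sqrt\Delta\,Y]$ and $F_*=(\Psi^\top\Psi)^{1/2}$ have the following properties.*

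*(a) $\operatorname{tr}F_*\le3M$.*

*(b) Let $K\ge1$ be an integer. If a $(q,k)$-structured $H$ satisfies $0\prec H\preceq F_*+I/\Delta$ and $\operatorname{tr}(\Psi H^{-1}\Psi^\top)\le KM$, then $\Delta\le2^{26}K^4q(k+1)$.*

### 5.2 Main Result: Three Regimes of Sparsity

**Theorem 1 (Sparsity One).** *For all $r\ge1$, $k\ge0$ and $\kappa>1$,*

$$\sup_{A\in\mathcal A(1,r,\kappa)}\ \inf_H\ \operatorname{dist}(H,A^{1/2})=Z_{\lfloor k/2r\rfloor}(\kappa),$$

*where $H\succ0$ ranges over sums of a diagonal matrix and a symmetric matrix of rank at most $k$.*

*Remark 1.* Given the exact split, SLR-FTRL plays $-(\alpha M_t^{-1}+(1-\alpha)D_t^{-1})\Sigma_t$. Here $D_t$ is diagonal and $M_t$ is a multiple of the identity plus rank $r$. Its effective preconditioner is therefore diagonal plus rank $r$. However $\alpha$ is chosen, its worst-case distortion is at least $Z_0(\kappa)=\sqrt\kappa$, which the identity already achieves. Ranks $2r$ and $4r$ give distortions of order $\kappa^{1/6}$ and $\kappa^{1/10}$.

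**Theorem 2 (Sparsity Two).** *For $A\in\mathcal A(2,r,\kappa)$, $m\ge0$ and $\epsilon\in(0,1]$, some $(O(\epsilon^{-2}),2rm)$-structured $H$ satisfies*

$$\operatorname{dist}(H,A^{1/2})\le(1+\epsilon)Z_m(\kappa).$$

*If the sparse part must be diagonal, distortion below $\sqrt\kappa$ can require rank $d/2$, even for $r=0$.*

**Theorem 3 (Sparsity at Least Three).** *Let $s\ge3$.*

*(a) Let $K\ge32$ and $n=\lceil64\sqrt\kappa/K^2\rceil$. For every $A\in\mathcal A(s,r,\kappa)$, some $(C\kappa(11s)^{2n},\,6rsn)$-structured $H$ has $\operatorname{dist}(H,A^{1/2})\le K$.*

*(b) Let $K\ge1$, let $n\ge1$ be an integer, and put $\ell=\lceil1600K^2n\rceil$. Let $b$ be the largest power of two with $b\le s-1$. In dimension $d=\ell b^n$ there is $A\in\mathcal A(s,0,\ell^2)$, with $O(s^2d)$ nonzeros, such that every $(q,k)$-structured $H=E+R$ with $\operatorname{dist}(H,A^{1/2})\le K$ satisfies*

$$q(k+1)\ge\frac{d}{(K\log d)^C}.$$

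*If also $\|E\|\le\lambda\|H\|$ with $\lambda\ge1$, then*

$$q+k\ge\frac{d}{\lambda^2(K\log d)^C}.$$

*Remark 2.* Take $s=3$ and $K$ constant. Then $A$ has $O(d)$ nonzeros and condition number $O(\log^2d)$. Approximating its root takes $d^{3/2}/\mathrm{polylog}(d)$ parameters, even with arbitrary cancellation between $E$ and $R$. If both parts are positive semidefinite, or if $R=0$, then $\lambda=1$ and the requirement is $d^2/\mathrm{polylog}(d)$.

### 5.3 Regret Bounds

**Theorem 4 (Joint Preconditioning).** *Under Assumption 1, Algorithm 1 satisfies*

$$\mathrm{Regret}_T(u)\le\sqrt{Z_m(T+1)}\ \mathrm{Ada}_T(u)\qquad\text{for all }u\in\mathbb R^d.$$

*Under Assumption 2 with $s=1$, each $H_t$ is diagonal plus rank at most $2rm$. For $T\ge2$, rank $O(r\log T\log(2/\epsilon))$ thus gives the factor $1+\epsilon$.*

**Theorem 5 (Regret Lower Bound).** *For infinitely many $d$ there is a horizon $T\le d^C$ with the following property. Let $\Gamma\ge1$ be an integer with*

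$$q(k+1)\,\Gamma^8\le c\,d^{1/5}.$$

*For every deterministic monotone FTRL method whose preconditioners are $(q,k)$-structured, there are linear losses with 4-sparse gradients of norm at most one, and a comparator $u$, such that*

$$\mathrm{Regret}_T(u)\ge\frac{\Gamma}{15}\,\mathrm{Ada}_T(u)>0.$$

*Remark 3.* This bounds the actual regret. For $q,k=d^{o(1)}$, the gap from full-matrix AdaGrad on the same sequence is at least $d^{1/40-o(1)}$. The method may change its sparsity pattern and low-rank factor in every round. Randomized and non-monotone methods are not covered.

### 5.4 Corollaries

**Corollary 6 (Exact Rank).** *For $r\ge1$ and $K>1$, the least rank of a correction to a diagonal matrix that guarantees distortion at most $K$ on $\mathcal A(1,r,\kappa)$ is*

$$2r\left\lceil\frac12\left(\frac{\mu(\kappa^{-1/2})}{\mu(1/K)}-1\right)\right\rceil.$$

*For fixed $K$ and $\kappa\to\infty$, this is asymptotic to $r\ln\kappa/(2\mu(1/K))$.*

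**Corollary 7 (The Threshold).** *Let $P_s(\kappa,K)$ be the supremum over $A\in\mathcal A(s,0,\kappa)$ of the least size of a matrix $H$ with $\operatorname{dist}(H,A^{1/2})\le K$. If $K\ge32$ and $\sqrt\kappa\ge CK^2\log(2\kappa)$, then*

$$P_1=1,\qquad P_2=O(1),\qquad P_s=s^{\Theta(\sqrt\kappa/K^2)}\quad(s\ge3),$$

*with absolute implied constants.*

## 6 Conclusion

A sparse-low-rank decomposition of the gradients passes cheaply to the AdaGrad preconditioner exactly when $s\le2$. At $s=1$ the cost in rank is known exactly. From $s=3$ on, the cost is exponential in $\sqrt\kappa$.

The regret question is less complete. Small monotone preconditioners match AdaGrad at $s=1$ and fail at $s\ge4$, and we leave $s=2,3$ open. Theorem 2 treats one matrix at a time and does not supply a monotone sequence. The exponent in Theorem 5 is not optimized.

## A Proofs

An inequality between matrices *on a subspace* refers to their restricted quadratic forms.

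### A.1 Proof of Lemma 1 (Low-Rank Transfer)

Let $P$ project onto $\mathcal U^\perp$. Since $Pg_t=PS_t$, we have $P(A-B)P=0$, and hence $\operatorname{rank}(A-B)\le2r$. By the resolvent identity, each $(A+b_jI)^{-1}-(B+b_jI)^{-1}$ has rank at most $2r$. Now apply (3).

For polynomials, use $A^j-B^j=\sum_{i<j}A^i(A-B)B^{j-1-i}$. It shows that the range of $p(A)-p(B)$ lies in $\sum_{i<n}A^i\operatorname{range}(A-B)$.

For the converse, call the given subspace $\mathcal U^\perp$. The square matrices $P(A-I)^{1/2}$ and $P(B-I)^{1/2}$ have the same row Gram matrix. So some orthogonal $O$ satisfies

$$P(A-I)^{1/2}O=P(B-I)^{1/2}.$$

Take the $g_t$ to be the columns of $(A-I)^{1/2}O$, and the $S_t$ to be the columns of $(B-I)^{1/2}$. Then $\|S_t\|_0\le1$, $g_t-S_t\in\mathcal U$ and $\sum_tg_tg_t^\top=A-I$. ∎

### A.2 Proof of Lemma 2 (Extremal Rank-One Update)

Use the points of Fact 1, and put $X=\operatorname{diag}(x_0,x_2,\dots,x_{2m})$. The even and odd points interlace, so all residues of the following function are negative:

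$$\prod_{i=0}^m\frac{x-x_{2i+1}}{x-x_{2i}}=1-\sum_{i=0}^m\frac{v_i^2}{x-x_{2i}}.$$

This defines a real vector $v$. By the matrix determinant lemma, $Y=X+vv^\top$ has eigenvalues $x_1,x_3,\dots,x_{2m+1}$. Equioscillation and operator monotonicity give

$$Y^{1/2}=\rho(Y)\succeq\rho(X)=ZX^{1/2}.\qquad∎$$

### A.3 Proof of Lemma 3 (Width Two)

**(a)** Minimizing a width-two form over one variable $y$ preserves width two. Indeed, write the terms containing $y$ as $(\alpha_iy-\xi_i)^2$, where each $\xi_i$ involves at most one other variable. Lagrange's identity gives

$$\min_y\sum_i(\alpha_iy-\xi_i)^2=\frac{\sum_{i<j}(\alpha_i\xi_j-\alpha_j\xi_i)^2}{\sum_i\alpha_i^2}.$$

For $b>0$ we have

$$b\,x^\top B(B+bI)^{-1}x=\min_{y\in\mathbb R^d}\big(y^\top By+b\|x-y\|^2\big).$$

Eliminating the coordinates of $y$ in turn shows that $B(B+bI)^{-1}$ has width two. By (3) and $\rho(0)>0$, so does $\rho(B)$.

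**(b)** Apply Perron–Frobenius to each irreducible block of $|M|$. This gives a positive vector $z$ with $|M|z\le\nu z$ entrywise. Put $v_{ij}=e_i/z_i+\operatorname{sign}(M_{ij})e_j/z_j$. Then

$$M+\nu I-\sum_{i<j}|M_{ij}|z_iz_j\,v_{ij}v_{ij}^\top$$

is diagonal, with entries $\nu+M_{ii}-\sum_{j\ne i}|M_{ij}|z_j/z_i\ge0$. ∎

### A.4 Proof of Lemma 4 (Long-Range Entries)

We test $h$ on waves of frequency $\theta$. The response of $f$ grows linearly in $\theta$, whereas that of a banded matrix grows quadratically near zero.

Put $\chi_a=\sqrt{2/(\ell+1)}\sin(a\omega)$, so that $\|\chi\|=1$ and $\sum_a\chi_a\chi_{a+1}=\cos\omega$. Let $z_\theta(a)=\chi_ae^{ia\theta}$. Then

$$z_\theta^*\Lambda z_\theta=2-2\cos\omega\cos\theta\le\omega^2+\theta^2.$$

Jensen's inequality gives $z_\theta^*fz_\theta\le|\theta|+2\omega$.

Define a Hermitian matrix $P$ by $(Pz)_a=(z_{a+1}-z_{a-1})/(2i)$, with $z_0=z_{\ell+1}=0$. Each entry of $iPz$ averages two consecutive differences of $z$. Hence $P^2\preceq\Lambda$, and so $P\preceq(P^2)^{1/2}\preceq f$. For $0\le\theta\le1$ this gives

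$$z_\theta^*fz_\theta\ge z_\theta^*Pz_\theta=\cos\omega\sin\theta\ge\theta/3.$$

Suppose the lemma fails, and put

$$p(\theta)=\sum_{|a-a'|<n}\chi_a\chi_{a'}h_{aa'}\cos((a-a')\theta).$$

By Cauchy–Schwarz, $|z_\theta^*hz_\theta-p(\theta)|\le\omega$. Therefore

$$|p(\theta)|\le K(|\theta|+3\omega)\ \text{ for all }\theta,\qquad p(\theta)\ge\theta/3-\omega\ \text{ on }[0,1].\tag{4}$$

The function $\psi(\theta)=(p(\theta)-p(0))/\sin(\theta/2)$ is a combination of the functions $\sin((j-\frac12)\theta)$ with $1\le j<n$. Bernstein's inequality gives $|\psi(\theta)|\le n|\theta|\,\|\psi\|_\infty$.

The function $|\psi|$ is even and $2\pi$-periodic. Unless it vanishes identically, it thus attains its maximum at some $\theta_*\in[1/n,\pi]$. By (4),

$$\|\psi\|_\infty\le\frac{K(\theta_*+6\omega)}{\theta_*/\pi}\le\pi K(1+6n\omega)\le2\pi K.$$

In either case $p(\theta)\le3K\omega+\pi Kn\theta^2$.

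Compare this with (4) at $\theta=1/(20Kn)$. We obtain $\theta/6\le4K\omega$, that is, $\omega\ge1/(480K^2n)$. This contradicts $\omega<\pi/(1600K^2n)$. ∎

### A.5 Proof of Lemma 5 (Correlation with a Flat Matrix)

Note that $\gamma\le1$ and $N\ge\eta^{-2}$. Put $\tau=\gamma^4/(8q)$. If $\tau<\eta^2$, the first claim is immediate, so assume $\tau\ge\eta^2$.

Keep each row and each column independently with probability $\tau$. Write $\Phi',M'$ for the resulting submatrices. Then

$$\mathbb E\langle\Phi',M'\rangle=\tau^2\langle\Phi,M\rangle,\qquad\mathbb E\|M'\|_{S_2}^2\le\tau^2N,\qquad\mathbb E\operatorname{rank}M'\le k+\tau^2qN.$$

Two rows $i,i'$ both survive with probability $\tau^2+\tau(1-\tau)\mathbf 1_{i=i'}$, and likewise for columns. Expanding the trace and using orthogonality,

$$\mathbb E\|\Phi'\|_{S_4}^4=\tau^4N+2\tau^3(1-\tau)N+\tau^2(1-\tau)^2\sum_{i,j}\Phi_{ij}^4\le4\tau^3N.$$

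The Schatten–Hölder inequality gives

$$|\langle\Phi',M'\rangle|\le\|\Phi'\|_{S_4}(\operatorname{rank}M')^{1/4}\|M'\|_{S_2}.$$

Take expectations and apply Hölder's inequality with exponents $4,4,2$:

$$(\tau^2\gamma N)^4\le4\tau^3N\,(k+\tau^2qN)\,\tau^4N^2.$$

This reads $\gamma^4\le4k/(\tau N)+\gamma^4/2$. Hence $qk\ge\gamma^8N/64$, which proves the first claim.

If $\|E\|\le\lambda$, then $\|R\|\le2\lambda$, and

$$\gamma N\le\eta\sqrt{qN}\,\|E\|_{S_2}+\|R\|_{S_1}\le\lambda\eta N\sqrt q+2\lambda k.$$

One of the two terms is at least $\gamma N/2$. Either case gives the second claim. ∎

### A.6 Proof of Lemma 6 (A Hard Design Matrix)

**Construction.** Choose the supports of the rows of $Y$ as independent uniform triples. Let $j\le\Delta$ and $v=\lfloor5j/3\rfloor$. The probability that some $j$ triples cover fewer than $5j/3$ points is at most

$$\binom Mj\binom Nv\Big(\frac vN\Big)^{3j}\le\Big[e^{8/3}(5/3)^{4/3}\,\Delta\,(j/N)^{1/3}\Big]^j\le0.3^j.$$

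These probabilities sum to less than one. Fix $Y$ for which none of the events occurs.

Let $z\ne0$ have $\|z\|_0\le\Delta$, and order its support by decreasing $|z_i|$. Let $n_i$ count the points of triple $i$ that lie in no earlier triple. The first $j$ of the $n_i$ sum to at least $5j/3$, so summation by parts gives $\sum_in_i|z_i|\ge\frac53\|z\|_1$.

At each point, keep the first contribution and subtract the absolute values of the others. This gives

$$\|Y^\top z\|_1\ge\sum_i(2n_i-3)|z_i|\ge\tfrac13\|z\|_1.$$

Since $Y^\top z$ has at most $3\|z\|_0$ nonzeros,

$$\|Y^\top z\|^2\ge\frac{\|z\|^2}{27\|z\|_0}.\tag{5}$$

**Part (a).** We have $\|Y\|_{S_1}\le\sqrt{3MN}=M\sqrt{3/\Delta}$. So $\operatorname{tr}F_*=\|\Psi\|_{S_1}\le M+\sqrt3M\le3M$.

**Part (b).** Let $X=E'+R'$ be the leading $M\times M$ block of $H=E+R$. Since $F_*=\Psi^\top(\Psi\Psi^\top)^{-1/2}\Psi$,

$$0\prec X\preceq(I+\Delta YY^\top)^{-1/2}+I/\Delta\preceq2I.$$

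Consequently

$$\|Y^\top X\|_{S_2}^2\le2\operatorname{tr}(Y^\top XY)\le2\Big(\frac{\|Y\|_{S_1}}{\sqrt\Delta}+\frac{3M}\Delta\Big)\le\frac{10M}\Delta.\tag{6}$$

Row $\psi_i$ of $\Psi$ satisfies $1=\langle\psi_i,e_i\rangle^2\le\|\psi_i\|_{H^{-1}}^2X_{ii}$. Hence $\sum_i1/X_{ii}\le KM$. Also $E'$ has at most $2qM$ nonzeros. By Markov's inequality, at least $M/2$ indices $i$ have both $X_{ii}\ge1/(4K)$ and at most $8q$ nonzeros in column $i$ of $E'$.

Put $p=128K^2(k+1)$. If $8qp>\Delta$, we are done. Otherwise, form at least $M/(4p)$ disjoint groups of $p$ such indices.

For a group $J$, let a subscript $J$ select columns, and let $\Pi$ project onto $\ker R'_J$. The columns of $X_J\Pi=E'_J\Pi$ are $8qp$-sparse. Since $\Pi$ has corank at most $k$ and $\|X_J\|\le2$,

$$\|X_J\Pi\|_{S_2}^2\ge\frac p{16K^2}-4k\ge\frac p{32K^2}.$$

By (5),

$$\|Y^\top X_J\|_{S_2}^2\ge\|Y^\top X_J\Pi\|_{S_2}^2\ge\frac1{6912K^2q}.$$

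Sum over the groups and compare with (6). This gives $\Delta\le40\cdot6912\,K^2qp\le2^{26}K^4q(k+1)$. ∎

### A.7 Proof of Theorem 1 (Sparsity One)

Put $m=\lfloor k/2r\rfloor$ and $Z=Z_m(\kappa)$.

**Upper bound.** The matrix $B$ is diagonal. By Lemma 1, $\rho(A)$ is diagonal plus rank at most $2rm\le k$. By Fact 1, its distortion is at most $Z$.

**The hard instance.** Fix $1\le K<Z$ and take $X,Y$ from Lemma 2. Let $X',Y'$ be the same pair written in an orthonormal eigenbasis of $Y$, so that $Y'$ is diagonal. For large $N$, put $J=\mathbf 1\mathbf 1^\top/N\in\mathbb R^{N\times N}$ and

$$A_+=Y\otimes J+X\otimes(I-J),\qquad B_+=X\otimes I,$$

$$A_-=X'\otimes J+Y'\otimes(I-J),\qquad B_-=Y'\otimes I.$$

Let $A$ be the direct sum of $r$ copies of $A_+$ and $r$ copies of $A_-$. Define the diagonal matrix $B$ in the same way.

Then $I\preceq A\preceq\kappa I$, and $A-B=\sum_{i=1}^r(v_iv_i^\top-u_iu_i^\top)$ for suitable vectors. This form vanishes on the vectors orthogonal to every $v_i-u_i$. By Lemma 1, $A\in\mathcal A(1,r,\kappa)$.

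Since $J$ is a projector, $F$ is obtained by replacing $X,Y,X',Y'$ by their square roots. In particular, $\operatorname{rank}(F-B^{1/2})\le2r(m+1)$.

**The diagonal is nearly forced.** Suppose $F\preceq D+R\preceq KF$, with $D$ diagonal and $\operatorname{rank}R\le k$. Put $k'=k+2r(m+1)$.

The subspace $\ker R\cap\ker(F-B^{1/2})$ has codimension at most $k'$, and on it $B^{1/2}\preceq D\preceq KB^{1/2}$. By dimension counting, all but $2k'$ coordinates $j$ satisfy $\sqrt{B_{jj}}\le D_{jj}\le K\sqrt{B_{jj}}$.

Remove from $\{1,\dots,N\}$ the second tensor index of each exceptional coordinate. Let $e$ be the unit vector proportional to the indicator of the remaining indices. Then $\theta:=e^\top Je\ge1-2k'/N$.

**Counting eigenvalues.** Let $\mathcal V_\pm$ be spanned by the vectors $z\otimes e$ in the copies of $A_\pm$. Each space has dimension $r(m+1)$, and $B^{1/2}\preceq D\preceq KB^{1/2}$ on both. Lemma 2 gives

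$$F\succeq(\theta Z+1-\theta)B^{1/2}\ \text{ on }\mathcal V_+,\qquad F\preceq(\theta/Z+1-\theta)B^{1/2}\ \text{ on }\mathcal V_-.$$

For large $N$ it follows that $R\succeq F-D\succ0$ on $\mathcal V_+$, and $R\preceq KF-D\prec0$ on $\mathcal V_-$. So $R$ has at least $r(m+1)$ eigenvalues of each sign. This contradicts $k<2r(m+1)$. Finally, let $K$ increase to $Z$. ∎

### A.8 Proof of Theorem 2 (Sparsity Two)

By Lemma 3(a) and Fact 2, there is $E$ with $O(d/\epsilon^2)$ nonzeros and $\rho(B)\preceq E\preceq(1+\epsilon)\rho(B)$.

Split $\rho(A)-\rho(B)=Q_+-Q_-$ into its positive and negative parts. Their ranks satisfy $k_++k_-\le2rm$ by Lemma 1. On $\ker Q_+$ we have $E\succeq\rho(A)\succeq F$. On $\ker Q_-$ we have $E\preceq(1+\epsilon)\rho(A)\preceq(1+\epsilon)ZF$.

Thus $F^{-1/2}EF^{-1/2}$ has at most $k_+$ eigenvalues below $1$ and at most $k_-$ above $(1+\epsilon)Z$. Replace these eigenvalues by $1$. This changes $E$ by rank at most $2rm$ and gives the required $H$.

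For the last claim, let $A$ consist of $d/2$ blocks, each with eigenvalue $\kappa$ on $(1,1)/\sqrt2$ and eigenvalue $1$ on $(1,-1)/\sqrt2$. Then $A\in\mathcal A(2,0,\kappa)$. Suppose $F\preceq D+R\preceq KF$, with $D$ diagonal and $K<\sqrt\kappa$.

In each block, the form $D$ takes the same value on both eigenvectors. That value is below $\sqrt\kappa$ or above $K$. Blocks of the first kind give a subspace on which $R\succeq F-D\succ0$. The remaining blocks give one on which $R\preceq KF-D\prec0$. Their dimensions sum to $d/2$. ∎

### A.9 Proof of Theorem 3 (Sparsity at Least Three)

**Part (a), removing heavy coordinates.** Let $J=\{j:B_{jj}>2\kappa\}$, and let $\hat B$ be $B_{JJ}$ rescaled symmetrically to have unit diagonal. Cauchy–Schwarz gives $B\preceq s\operatorname{diag}(B)$, so $\|\hat B\|\le s$.

Since $B=A\preceq\kappa I$ on $\mathcal U^\perp$, at most $r$ eigenvalues of $\hat B$ exceed $1/2$. Taking the trace gives $|J|\le rs+|J|/2$, so $|J|\le2rs$.

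Move the coordinates in $J$ from each $S_t$ into $L_t$. The subspace now has dimension at most $3rs$, and the new $B$ has diagonal entries at most $2\kappa$. Entrywise, $|B|\le I+\sum_t|S_t||S_t|^\top$. The last matrix is at most $s\operatorname{diag}(B)$ in the semidefinite order, so $\||B|\|\le2s\kappa$.

**A polynomial approximation.** Put $\beta=\kappa^{-1/2}$, let $\mathsf T_j$ be the Chebyshev polynomials, and define

$$p(x)=\beta+\sum_{j=1}^n\frac{1-\mathsf T_j(1-2x)}{2j^2}.$$

Write $y=\sin\phi\in[\beta,1]$ with $0<\phi\le\pi/2$. Then $p(y^2)=\beta+\sum_{j\le n}\sin^2(j\phi)/j^2$.

The infinite sum equals $\phi(\pi-\phi)/2\le3y$, so $p(y^2)\le4y$. Each term with $j\le\pi/(2\phi)$ is at least $4\phi^2/\pi^2$, so the finite sum is at least $\frac14\min\{ny^2,y\}$. Therefore

$$\min\{\sqrt{n\beta},\,1/4\}\le p(y^2)/y\le4.$$

By the choice of $n$, $\operatorname{dist}(p(A/\kappa),F)\le K/2$.

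**Sparsification.** The norm $M\mapsto\||M|\|$ is submultiplicative, and is at most $5s$ at $I-2B/\kappa$. The Chebyshev recurrence bounds it by $(11s)^j$ at $\mathsf T_j(I-2B/\kappa)$. So $M=p(B/\kappa)$ satisfies $\||M|\|\le\nu:=3(11s)^n$.

Apply Lemma 3(b) and Fact 2 to $M+\nu I$, with $\epsilon=\beta/(2\nu)$, and then subtract $\nu I$. We obtain $E$ with $O(d\kappa\nu^2)$ nonzeros and $M\preceq E\preceq M+\beta I$.

Put $H=E+(p(A/\kappa)-M)$. The bracket has rank at most $6rsn$ by Lemma 1. Since $p(A/\kappa)\succeq\beta I$, we have $p(A/\kappa)\preceq H\preceq2p(A/\kappa)$. This proves (a).

**Part (b), a chain of sparse rotations.** Put $N=b^n$ and identify $\mathbb R^N$ with $(\mathbb R^b)^{\otimes n}$. For $2\le a\le\ell$, let $V_a=W_aD_a$. Here $W_a$ applies an orthogonal Hadamard matrix to tensor factor $a\bmod n$, and the $D_a$ are diagonal matrices of independent uniform signs. Each row of $V_a$ has $b$ nonzeros. Set $Q_1=I$ and $Q_a=V_aQ_{a-1}$.

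If $a-a'\ge n$, then

$$Q_aQ_{a'}^\top=(V_a\cdots V_{a-n+2}W_{a-n+1})\,D_{a-n+1}\,(V_{a-n}\cdots V_{a'+1}).$$

The first bracket mixes each tensor factor exactly once, so its entries are $\pm N^{-1/2}$. The last bracket is orthogonal.

Condition on all signs except those of $D_{a-n+1}$. Each entry of the product is then a Rademacher sum of variance $1/N$. By Hoeffding's inequality, it exceeds $\eta:=\sqrt{6\ln d/N}$ in absolute value with probability at most $2d^{-3}$. There are at most $d^2$ entries, so we can fix signs for which

$$\max_{i,j}\big|(Q_aQ_{a'}^\top)_{ij}\big|\le\eta\qquad\text{whenever }|a-a'|\ge n.\tag{7}$$

**The gradients.** Use $\omega,\Lambda,f$ from Lemma 4, and write $x=(x_1,\dots,x_\ell)$ with $x_a\in\mathbb R^N$. Take as gradients the coefficient vectors of all the linear forms

$$\omega^{-1}x_1(i),\qquad\omega^{-1}(x_a-V_ax_{a-1})(i),\qquad\omega^{-1}x_\ell(i).$$

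There are $(\ell+1)N$ of them, each with at most $b+1\le s$ nonzeros. With $Q=\operatorname{diag}(Q_1,\dots,Q_\ell)$,

$$A=Q\big[(I+\omega^{-2}\Lambda)\otimes I\big]Q^\top,\qquad\omega F=Q(f\otimes I)Q^\top.$$

Hence $\|A\|\le1+4/\omega^2\le\ell^2$, and $A$ has $O(s^2d)$ nonzeros.

**A dense block is unavoidable.** Scale $H$ so that $\omega F\preceq H\preceq K\omega F$. Then $\|H\|\le3K$. In terms of the $N\times N$ blocks of $H$, define

$$h_{aa'}=\tfrac1N\operatorname{tr}(Q_a^\top H_{aa'}Q_{a'})=\tfrac1N\langle Q_aQ_{a'}^\top,H_{aa'}\rangle.$$

The matrix $h$ is an average of principal submatrices of $Q^\top HQ$, so $f\preceq h\preceq Kf$. By Lemma 4, some pair with $|a-a'|\ge n$ has $|h_{aa'}|\ge\omega/\ell\ge3/\ell^2$.

Apply Lemma 5 to $\Phi=Q_aQ_{a'}^\top$ and $M=H_{aa'}/(3K)$, using (7). The sparsity parameter is $q\ell$, and $\gamma=1/(K\ell^2)$. The two conclusions become

$$q(k+1)\ge\frac d{384K^8\ell^{18}\ln d},\qquad q+k\ge\frac d{24\lambda^2K^2\ell^6\ln d}.$$

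Since $\ell\le1601K^2\log d$, this proves (b). ∎

### A.10 Proof of Theorem 4 (Joint Preconditioning)

We have $I\preceq A_t\preceq(T+1)I$, so Fact 1 gives $Z^{-1/2}F_t\preceq H_t\preceq Z^{1/2}F_t$. The sequence $H_t$ is monotone by (3). Each term of the regret bound in (1) is thus at most $\sqrt Z$ times the corresponding term for $F_t$. The derivation of (2) gives the regret claim. Lemma 1 and Fact 1 give the rank claims. ∎

### A.11 Proof of Theorem 5 (Regret Lower Bound)

Take $\Psi$ from Lemma 6, with rows $\psi_i$. Note that $\Delta\ge d^{1/5}/19$. The learner is deterministic, so the sequence below can be fixed in advance. Its first phase penalizes small preconditioners, and its second penalizes large ones.

**First phase.** Play pairs of consecutive gradients $(g,-g)$. Use one pair for each coordinate vector, and $6\Delta^3$ pairs for each $g=\psi_i/(2\sqrt\Delta)$. These gradients are 4-sparse and have norm at most one.

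At the end of the phase, at time $t_0$, we have $\Sigma_{t_0}=0$ and $A:=A_{t_0}=3I+3\Delta^2\Psi^\top\Psi$. Put $F=A^{1/2}$, $\sigma=\operatorname{tr}F$ and $H=H_{t_0}$. Then

$$F\preceq\sqrt3\,\Delta\,(F_*+I/\Delta),\qquad\sigma\le5\sqrt3\,\Delta M.$$

A pair starting at time $t$ costs the learner $\|g\|_{H_t^{-1}}^2\ge\|g\|_{H^{-1}}^2$. Its loss in this phase is therefore at least

$$\operatorname{tr}H^{-1}+\tfrac32\Delta^2\operatorname{tr}(\Psi H^{-1}\Psi^\top).\tag{8}$$

If (8) is at least $\Gamma\sigma$, play zero gradients for the remaining rounds and take $u=0$. Since $\mathrm{Ada}_T(0)\le\sqrt2\,\sigma$, the theorem follows.

**A direction of excessive regularization.** Now suppose that (8) is less than $\Gamma\sigma$. If $H\preceq\Gamma F$, then $H/(\sqrt3\,\Gamma\Delta)$ meets the conditions of Lemma 6(b) with $K=10\Gamma^2$. That gives $\Delta\le2^{26}10^4\,\Gamma^8q(k+1)$, which is false when $c$ is small enough.

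So there are $\lambda>\Gamma$ and $u$ with $Hu=\lambda Fu$ and $\|u\|_F^2=\sigma$. The vector $v=-\Gamma Fu$ satisfies

$$\langle v,u\rangle=-\Gamma\sigma,\qquad\|v\|_{H^{-1}}^2=\Gamma^2\sigma/\lambda\le\Gamma\sigma,\qquad\|v\|\le\Gamma\sigma\le d\sigma.$$

**Second phase.** Put $n=\lceil5d^2\sigma^2\rceil$ and $T=t_0+nd$. This horizon depends only on $d$ and is polynomial in it. Play $n$ sweeps through the gradients $v_1e_1/n,\dots,v_de_d/n$.

These gradients have norm at most one, and in total they add at most $I$ to $A$. Hence $F_T\preceq2F$ and $\mathrm{Ada}_T(u)\le4\sigma$.

For $t_0<t<T$ put $P_t=H_{t-1}^{-1}-H_t^{-1}$, and put $P_T=H_{T-1}^{-1}$. These matrices are positive semidefinite and sum to $H^{-1}$. In each round,

$$\langle g_t,w_t\rangle\ge\tfrac12\|\Sigma_{t-1}\|_{H_{t-1}^{-1}}^2-\tfrac12\|\Sigma_t\|_{H_{t-1}^{-1}}^2.$$

So the learner's loss in the second phase is at least $-\frac12\sum_{t>t_0}\|\Sigma_t\|_{P_t}^2$.

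Write $\Sigma_t=\alpha_tv+\xi_t$, with $\alpha_t\in[0,1]$ and $\|\xi_t\|\le\|v\|/n\le1/5$. By Minkowski's inequality and the bound on (8),

$$\Big(\sum_{t>t_0}\|\Sigma_t\|_{P_t}^2\Big)^{1/2}\le\|v\|_{H^{-1}}+\tfrac15\sqrt{\operatorname{tr}H^{-1}}\le\tfrac65\sqrt{\Gamma\sigma}.$$

The learner's loss in the first phase is nonnegative, and the comparator's total loss is $-\Gamma\sigma$. Thus

$$\mathrm{Regret}_T(u)\ge\big(1-\tfrac{18}{25}\big)\Gamma\sigma\ge\frac\Gamma{15}\,\mathrm{Ada}_T(u).\qquad∎$$

### A.12 Proofs of Corollaries 6 and 7

**Corollary 6.** Since $\mu$ is decreasing, $Z_m(\kappa)\le K$ holds exactly when $2m+1\ge\mu(\kappa^{-1/2})/\mu(1/K)$. Apply Theorem 1 and the expansion of $\mu$ at zero. ∎

**Corollary 7.** For $s=1$ and $r=0$, the matrix $F$ is diagonal. For $s=2$, apply Theorem 2 with $r=0$, $\epsilon=1$ and $m$ large.

Let $s\ge3$. Theorem 3(a) gives the upper bound, because the hypothesis absorbs the factor $\kappa$ into the exponent.

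For the lower bound, apply Theorem 3(b) with $n=\lfloor\sqrt\kappa/(1601K^2)\rfloor$, so that $\ell^2\le\kappa$. We have $b\ge\sqrt s$, and hence $d\ge s^{n/2}$. Since $(q+k)^2\ge q(k+1)$ and $K\le\kappa$,

$$q+k\ge\frac{\sqrt d}{(K\log d)^C}\ge c\,s^{n/8}\kappa^{-C}.$$

When the constant in the hypothesis is large enough, this is $s^{\Omega(\sqrt\kappa/K^2)}$. ∎
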